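# Selectivity Estimation on Dynamic Databases: The Optimal Coefficient of log T under Squared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Panigrahi and Roy showed that the squared-loss regret of selectivity estimation, over $T$ rounds on a changing database with $k$ bins, lies between $\Omega(\log T)$ and $O(k\log T)$. They asked for this gap to be closed. We show that every class of subset queries has minimax regret $\Theta(\rho\log T)$ for $T\ge(4\rho)^4$, with absolute constants. Here $\rho$ is the largest rank of the queries that contain one given bin and omit another. It equals $1$ for point queries and $k-1$ for range queries. For every fixed class of linear queries, we also find the exact limit of the regret divided by $\ln T$. Finally, learners that choose a histogram before seeing the query have regret $\Omega(k\log T)$ even on point queries, for $k\ge4$ and $T\ge(4k)^4$. The known upper bound is therefore optimal among such learners, but loses a factor of order $k$ on point queries.

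## 1 Introduction

A query optimizer must estimate what fraction of the rows a query will select. Execution then reveals the true fraction, and an estimator can learn from this feedback. Shen, Panigrahi and Roy [1] modeled this process as online learning, allowing both data and queries to change arbitrarily.

For dynamic databases under squared loss, they proved a lower bound of $\Omega(\log T)$. They also obtained an upper bound of $O(k\log T)$ from the EWOO algorithm [2]. Both bounds are the same for point, range, subset and linear queries, and closing the gap is their first open problem. The gap matters because the number of bins $k$ grows exponentially with the number of attributes.

We determine how far the factor $k$ can be reduced for each query class. The answer is not the dimension of the class: point and range queries span the same space, yet their optimal regrets differ by a factor of order $k$.

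### 1.1 Database and Query Models

We use the model of [1]. A database is a vector $w$ in the probability simplex $\Delta_k$. A *linear query* $v\in[0,1]^k$ has selectivity $\langle v,w\rangle$. A *subset query* has $v\in\{0,1\}^k$, and we identify it with a set of bins. *Range queries* are intervals, and *point queries* are singletons.

A query whose entries are all equal has a known answer and contributes no regret. We discard these queries and assume that the remaining class $Q$ is nonempty.

### 1.2 The Online Learning Framework: General vs. Proper Learners

In round $t$, the learner receives $v_t\in Q$ and predicts $\hat\sigma_t\in[0,1]$. It then observes $\sigma_t=\langle v_t,w_t\rangle$, where $w_t\in\Delta_k$ is arbitrary. Its regret is
$$\sum_{t=1}^T(\sigma_t-\hat\sigma_t)^2-\min_{w\in\Delta_k}\sum_{t=1}^T(\sigma_t-\langle v_t,w\rangle)^2 .$$
Let $R_T(Q)$ be the minimax expected regret of learners that know $T$.

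A learner is *proper* if it chooses $\hat w_t\in\Delta_k$ before seeing $v_t$ and predicts $\langle v_t,\hat w_t\rangle$. All algorithms for dynamic databases in [1] are proper. Let $R_T^{\rm prop}(Q)\ge R_T(Q)$ be the minimax regret of proper learners.

Our algorithms are deterministic, and their bounds hold on every sequence. We make no claim about their running time. Our lower bounds apply to randomized learners and use sequences drawn before play begins.

### 1.3 Parameters of a Query Class

Call $B\subseteq Q$ *independent* if its vectors, together with $\mathbf 1$, are linearly independent. The *rank* $r(Q)\le k-1$ is the largest size of an independent set.

For a class of subset queries, the *separation rank* is
$$\rho(Q)=\max_{a\ne b}\ \dim\operatorname{span}Q_{ab},\qquad Q_{ab}=\{v\in Q: v_a=1,\ v_b=0\}.$$

For a linear query, let $v^-$ and $v^+$ be its smallest and largest entries. Define
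$$\operatorname{var}_v(w)=(\langle v,w\rangle-v^-)(v^+-\langle v,w\rangle),\qquad 
\kappa(Q)=\sup_{w\in\Delta_k}\ \sup_{B\text{ independent}}\ \sum_{v\in B}\operatorname{var}_v(w).$$
Thus $\operatorname{var}_v(w)$ is the largest variance that the answer to $v$ can have on a random database with mean $w$.

The *normal form* of a subset query $v$ is $v$ if $v_k=0$, and $\mathbf 1-v$ otherwise. Complementing a query, its answer and the prediction changes no loss and preserves properness. Queries are independent exactly when their normal forms are linearly independent.

**Observation 1.** *Let $Q$ be a class of subset queries.*

*(a) If $B\subseteq Q$ is independent, every bin lies in at most $2\rho$ of its normal forms. Hence their selectivities on any database sum to at most $2\rho$.*

*(b) $\rho/4\le\kappa\le\rho$.*

*Proof.* For independent $B$ we have $|B\cap Q_{ab}|\le\rho$. The normal form of $v$ contains $a$ exactly when $v\in Q_{ak}\cup Q_{ka}$, which gives (a).

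Summing $\operatorname{var}_v(w)=\sum_{a\neq b}w_aw_b\,\mathbb 1[v\in Q_{ab}]$ over $v\in B$ gives $\kappa\le\rho$. Conversely, a linearly independent subset of $Q_{ab}$ is independent, because its members vanish at $b$. Each member has variance $1/4$ at $w=(e_a+e_b)/2$. ∎

### 1.4 Overview of Results

For every class of subset queries and every $T\ge(4\rho)^4$, Theorems 2.1 and 2.5 give
$$\tfrac{3}{64}\,\rho\ln T\ \le\ R_T(Q)\ \le\ 128\,\rho\ln T+10. \tag{1}$$
The upper bound holds for all $T\ge2$ and is attained by one algorithm that does not know $Q$.

**Table 1.** Minimax regret under squared loss. The general column assumes $T\ge(4\rho)^4$. The proper column assumes $k\ge4$ and $T\ge(4k)^4$, and its upper bounds are from [1].

| Query class | $\rho$ | General learners (Theorems 2.1, 2.5) | Proper learners (Theorem 4.2) |
|---|---|---|---|
| Point | $1$ | $\Theta(\log T)$ | $\Theta(k\log T)$ |
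| Dyadic ranges, $k$ a power of 2 | $\log_2k$ | $\Theta(\log k\log T)$ | $\Theta(k\log T)$ |
| Conjunctions of equalities on $m$ attributes | $2^m-1$ | $\Theta(2^m\log T)$ | $\Theta(k\log T)$ |
| Sets of at most two bins | $k-1$ | $\Theta(k\log T)$ | $\Theta(k\log T)$ |
| Range, subset | $k-1$ | $\Theta(k\log T)$ | $\Theta(k\log T)$ |

In the third row, the bins form a product of $m$ domains, each of arbitrary size at least two. In each of the first three rows, every bin lies in the stated number of queries. These queries are linearly independent, and some other bin lies in none of them. For the last two rows, $Q_{1k}$ contains respectively the sets $\{1,i\}$ and the prefixes $[1,i]$, for $1\le i<k$.

For every fixed class of linear queries, Theorem 3.1 gives the exact constant:
$$\lim_{T\to\infty}R_T(Q)/\ln T=\kappa(Q).$$
For range, subset and linear queries, $\kappa=(k-1)/4$. The prefixes attain this value, and $\kappa\le r/4$ always holds. For point queries with $k\ge3$,
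$$\kappa=\max_{w\in\Delta_k}\sum_{i<k}w_i(1-w_i)=\frac{k-2}{k-1}<1 .$$

Two further results limit bounds that are independent of $k$.

- Over any family of classes of subset queries, the worst regret is either $\Theta(\log T)$ or $\Omega(T^{1/3})$. The exponent $1/3$ is attained by sets of at most two bins (Corollary 2.6 and Proposition 2.7).
- On every fixed class of subset queries, the asymptotic coefficient of $\ln T$ for proper learners is at least $\sqrt r/25$ (Theorem 4.3).

### 1.5 Overview of Techniques

1. **Layered aggregation (Theorem 2.1).** When all predictions lie in $[\theta,2\theta]$, competing with $N$ experts costs only $O(\theta\log N)$, even though the answers range over $[0,1]$. We split each prediction into dyadic layers. At scale $\theta$, only queries of selectivity above $\theta$ need to be learned, and they span $O(\rho/\theta)$ dimensions. We encode their selectivities online with $O(\log T)$ bits per dimension. The greatest common divisor of the minors of a basis controls the encoding length without any dependence on $k$.

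2. **Lower bounds from one pair of bins (Theorem 2.5).** Putting constant mass on $a$ and $b$ allows every query in $Q_{ab}$ to have constant variance. A nonsingular integer matrix has determinant at least $1$ in absolute value, so the possible selectivities fill a large volume. An entropy argument converts this volume into regret.

3. **Inconsistent feedback (Theorems 4.2 and 4.3).** We raise the mean answers in a direction in which no histogram can follow them. This increases the variance of the feedback. A general learner can profit by raising its predictions, but a proper learner cannot.

## 2 Classes of Subset Queries

### 2.1 Upper Bound: The Layered Aggregation Algorithm

In this subsection all queries are in normal form and $T\ge2$. The algorithm has two components.

**Aggregation.** Let $I\subseteq[0,1]$ be a closed interval on which $u(1-u)\le\nu$, and set $\eta=1/(2\nu)$. Consider a probability space of experts, where expert $\omega$ predicts $f_t(\omega)\in I$. Let $\mathbb E_t$ denote expectation after reweighting the experts by $\exp(-\eta\sum_{s<t}(\sigma_s-f_s(\omega))^2)$. The rule $\mathrm{Agg}(I,\nu)$ predicts the point $p_t\in I$ satisfying
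$$e^{-\eta p_t^2}=\mathbb E_t\,e^{-\eta f_t^2}.$$
This is a form of Vovk's aggregating algorithm [3].

**Experts.** An expert is a choice of independent seeds $\xi_t\sim\mathrm{Bernoulli}(1/T)$ and $U_t\sim\mathrm{Uniform}[0,1]$, for $t\le T$. It sees only the queries. Set $\gamma=T^{-4}$.

> **Algorithm 1 (Guess).** Maintain a linearly independent set $B$, initially empty, and a number $\phi(u)$ for each $u\in B$. On query $v_t$, produce $g_t$ as follows.
>
> 1. Suppose $v_t\notin\operatorname{span}B$.
>    - If $\xi_t=0$, set $g_t=0$.
>    - Otherwise *insert* $v_t$ into $B$ and set $g_t=\phi(v_t)=U_t$.
> 2. Suppose instead that $v_t=\sum_{u\in B}c_uu$. Let $g=\sum_uc_u\phi(u)$ and $M=\max_u|c_u|$.
>    - If $M\le T$, set $g_t=g$.
>    - Otherwise *swap* $v_t$ into $B$ for the first $u$ with $|c_u|=M$, and set $g_t=\phi(v_t)=g+\gamma M^2(2U_t-1)$.

Let $L=\lceil\log_2T\rceil$ and $I_j=[2^{-j},2^{1-j}]$ for $1\le j\le L$. Write $[x]_j$ for the point of $I_j$ closest to $x$.

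> **Algorithm 2 (Layered Aggregation).** For each $j$, run $\mathrm{Agg}(I_j,2^{1-j})$ on the experts $[g_t]_j$, obtaining $p_{t,j}$. Predict
> $$\hat\sigma_t=2^{-L}+\sum_{j=1}^L(p_{t,j}-2^{-j}).$$

**Theorem 2.1.** *For every class $Q$ of subset queries and every $T\ge2$, Algorithm 2 has regret at most $128\,\rho(Q)\ln T+10$.*

The proof uses three lemmas. The first is the curvature criterion for mixability [9], restricted to an interval.

**Lemma 2.2.** *Let $\mathrm{Loss}(\omega)$ be the total loss of expert $\omega$. The total loss of $\mathrm{Agg}(I,\nu)$ is at most*
$$-2\nu\ln\mathbb E_\omega\exp\bigl(-\mathrm{Loss}(\omega)/(2\nu)\bigr).$$

*Proof.* Consider the curve $X=e^{-\eta u^2}$, $Y=e^{-\eta(1-u)^2}$ for $u\in I$. In its interior,
$$\frac{dY}{dX}=-\frac{1-u}{u}e^{\eta(2u-1)},\qquad \frac{d}{du}\ln\left|\frac{dY}{dX}\right|=2\eta-\frac1{u(1-u)}\le0 .$$
Since $X$ decreases with $u$, it follows that $Y$ is a concave function of $X$. Therefore
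$$\mathbb E_t\exp\bigl(\eta[(y-p_t)^2-(y-f_t)^2]\bigr)\le1$$
holds at $y=0$ by definition, and at $y=1$ by Jensen's inequality. The left side is convex in $y$, so the inequality holds at $y=\sigma_t$. Multiplying over $t$ telescopes the normalizing constants and proves the claim. ∎

**Lemma 2.3.** *Fix the queries, a database $w$ and a threshold $\theta\ge0$. Let $s_t=\langle v_t,w\rangle$ and $d=\dim\operatorname{span}\{v_t:s_t>\theta\}$. With probability at least $\frac14T^{-8d}$ over the seeds, every round satisfies*
$$|g_t-s_t|\le T^{-2}\qquad\text{or}\qquad(g_t=0\text{ and }s_t\le\theta).$$

*Proof.* First require that, whenever step 1 applies, $\xi_t=1$ exactly when $s_t>\theta$. Swaps preserve the span of $B$, so there are exactly $d$ insertions. This requirement has probability at least $T^{-d}(1-1/T)^T\ge T^{-d}/4$. It determines the whole evolution of $B$, regardless of the $U_t$.

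Next require that each newly stored value $\phi(v_t)$ lie within $\gamma$ of $s_t$. Suppose this has held so far.

- At an insertion, it continues to hold with probability at least $\gamma$.
- At a swap, $|g-s_t|\le\gamma|B|M\le\gamma M^2$, since $|B|\le T<M$. Thus $s_t$ lies in the sampling interval, and the probability is at least $1/(2M^2)\ge M^{-3}$.
- In step 2 without a swap, nothing is stored, and $|g_t-s_t|\le\gamma T^2=T^{-2}$.

The two requirements therefore imply the conclusion. It remains to bound the product of the values $M$ over all swaps.

Let $G(B)$ be the greatest common divisor of the maximal minors of the integer matrix with rows $B$, and let $G(\emptyset)=1$. A swap multiplies the absolute value of every maximal minor by $M$, so it multiplies $G$ by $M$. After an insertion, each new maximal minor is an integer combination of the old ones, and at least one is nonzero. Hence insertions cannot decrease $G$.

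The final matrix has $d\le T$ rows with entries in $\{0,1\}$, so $G\le d!\le T^d$. Thus $\prod M\le T^d$, and the total probability is at least $\frac14T^{-d}\cdot T^{-4d}\cdot T^{-3d}$. ∎

**Lemma 2.4.** *Let $\ell(x)=(\sigma_t-x)^2$. For every $s\in[0,1]$,*
$$\ell(\hat\sigma_t)-\ell(s)\le\frac2T+\sum_{j=1}^L\bigl(\ell(p_{t,j})-\ell([s]_j)\bigr).$$

*Proof.* Put $a=2^{-L}$. The set $E=\bigcup_j[2^{-j},p_{t,j}]\subseteq[a,1]$ has the same length as $[a,\hat\sigma_t]$. In particular, $\hat\sigma_t\le1$. Since $\ell'$ is increasing,
$$\ell(\hat\sigma_t)-\ell(a)\le\int_E\ell'=\sum_j\bigl(\ell(p_{t,j})-\ell(2^{-j})\bigr).$$
We also have the identity
$$\ell(\max\{s,a\})-\ell(a)=\sum_j\bigl(\ell([s]_j)-\ell(2^{-j})\bigr).$$
Subtract, and use $\ell(\max\{s,a\})-\ell(s)\le2a\le2/T$. ∎

*Proof of Theorem 2.1.* Fix a comparator $w$. Put $s_t=\langle v_t,w\rangle$ and $d_j=\dim\operatorname{span}\{v_t:s_t>2^{-j}\}$. By Lemma 2.3, a set of experts of probability at least $\frac14T^{-8d_j}$ satisfies $|[g_t]_j-[s_t]_j|\le T^{-2}$ in all rounds. Lemma 2.2 then gives
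$$\sum_t(\sigma_t-p_{t,j})^2-\sum_t(\sigma_t-[s_t]_j)^2\le\frac2T+2^{2-j}(8d_j\ln T+\ln4).$$
By Lemma 2.4, the regret against $w$ is at most
$$2+\frac{2L}T+4\ln4+32\ln T\sum_j2^{-j}d_j .$$
The first three terms sum to at most $10$.

Choose nested sets $B_1\subseteq\dots\subseteq B_L$, where $B_j$ is a basis drawn from $\{v_t:s_t>2^{-j}\}$. A query $v$ that first appears in $B_j$ contributes at most $2^{1-j}<2\langle v,w\rangle$ to $\sum_i2^{-i}d_i$. Observation 1(a) now gives
$$\sum_j2^{-j}d_j\le2\sum_{v\in B_L}\langle v,w\rangle\le4\rho.\qquad∎$$

### 2.2 Lower Bound: Queries Separating Two Bins

**Theorem 2.5.** *For every class $Q$ of subset queries, every integer $1\le n\le\rho(Q)$ and every $T\ge n$,*
$$R_T(Q)\ge\frac{3n}{16}\ln\frac{T}{35n^3}.$$

For $T\ge(4\rho)^4$ we have $35\rho^3\le T^{3/4}$, so taking $n=\rho$ gives the lower bound in (1).

All our lower bounds use the following standard information argument (see [13]). Write $H$ for differential entropy.

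**Information Lemma.** *Let $Z$ be uniform on a bounded subset of $\mathbb R^n$ of positive volume. Let the queries be fixed, or i.i.d. and independent of $Z$. Given $Z$ and the queries, draw independent answers $\sigma_t\sim\mathrm{Bernoulli}(\mu_{v_t}(Z))$. Suppose that:*

1. *each function $\mu_v$ is constant or takes values in an interval on which $u(1-u)\ge\nu>0$;*
2. *each $Z_i$ can be estimated from the transcript with mean squared error at most $\delta$.*

*Then all real-valued online predictions $p_t$, possibly randomized, satisfy*
$$\sum_t\mathbb E(p_t-\mu_{v_t})^2\ge2\nu\Bigl(H(Z)-\frac n2\ln(2\pi e\delta)\Bigr).$$

*Proof.* Let $\bar\mu_t$ be the conditional mean of $\mu_{v_t}$ given $v_t$ and the earlier rounds. It minimizes the expected squared error in round $t$. On an interval as in condition 1, the Bernoulli divergence satisfies
$$\mathrm{kl}(x,y)=\int_x^y\frac{u-x}{u(1-u)}\,du\le\frac{(x-y)^2}{2\nu}.$$
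For constant $\mu_v$, the divergence $\mathrm{kl}(\mu_v,\bar\mu_t)$ is zero. The sum in the statement is therefore at least $2\nu\sum_t\mathbb E\,\mathrm{kl}(\mu_{v_t},\bar\mu_t)$.

By the chain rule, the latter sum is the mutual information $H(Z)-H(Z\mid\text{transcript})$. If $\hat Z_i$ are the estimators, then
$$H(Z\mid\text{transcript})\le\sum_iH(Z_i-\hat Z_i)\le\frac n2\ln(2\pi e\delta),$$
since a Gaussian maximizes entropy for a given second moment. ∎

*Proof of Theorem 2.5.* Choose $n$ linearly independent queries in some $Q_{ab}$. Choose a set $J$ of $n$ bins on which they form a nonsingular matrix $V$. Draw independent $z_i\sim\mathrm{Uniform}[0,1/(2n)]$ for $i\in J$, and set
$$w=\tfrac14e_a+\sum_{i\in J}z_ie_i+\Bigl(\tfrac34-\sum_{i\in J}z_i\Bigr)e_b\in\Delta_k .$$
The selectivities of the chosen queries on $w$ form the vector $Z=\frac14\mathbf 1+Vz\in[\frac14,\frac34]^n$. Since $|\det V|\ge1$, we have $H(Z)\ge-n\ln(2n)$.

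Ask the queries cyclically, and put $\mu_v=\langle v,w\rangle$. In round $t$, let $w_t=e_a$ with probability $\mu_{v_t}$ and $w_t=e_b$ otherwise. Comparing with the fixed database $w$, the expected regret is at least
$$\sum_t\mathbb E\bigl[(\sigma_t-\hat\sigma_t)^2-(\sigma_t-\mu_{v_t})^2\bigr]=\sum_t\mathbb E(\hat\sigma_t-\mu_{v_t})^2. \tag{2}$$
Each query is asked at least $T/(2n)$ times, so empirical means give $\delta=n/(2T)$. Apply the Information Lemma with $\nu=3/16$, and use $4\pi e<35$. ∎

### 2.3 A Gap between Logarithmic and Polynomial Regret

**Corollary 2.6.** *Let $\mathcal F$ be a nonempty family of classes of subset queries, with arbitrary support sizes. As $T\to\infty$, $\sup_{Q\in\mathcal F}R_T(Q)$ is $\Theta(\log T)$ if $\rho$ is bounded on $\mathcal F$, and $\Omega(T^{1/3})$ otherwise.*

*Proof.* The first case is (1). In the second, apply Theorem 2.5 with $n=\lfloor(T/100)^{1/3}\rfloor$. ∎

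The next proposition shows that the exponent $1/3$ is optimal. It also shows that the lower bound in (1) can fail for $T\le\rho^3$. The proof uses a shifted prior, as in [17].

**Proposition 2.7.** *For every $k$, the class of sets of at most two bins has $R_T\le2T^{1/3}$.*

*Proof.* Let $z\in\mathbb R^k$ have density proportional to $e^{-\|z\|_1/\tau}$. Expert $z$ predicts $\langle v_t,z\rangle$, clipped to $[0,1]$. Run $\mathrm{Agg}([0,1],1/4)$.

Translation by $w\in\Delta_k$ changes the density by a factor of at least $e^{-1/\tau}$. Lemma 2.2 and Jensen's inequality thus bound the learner's loss by $\frac1{2\tau}+\mathbb E\,\mathrm{Loss}(w+z)$. Clipping does not increase loss, and $\langle v_t,z\rangle$ has mean zero and variance at most $4\tau^2$. The regret is therefore at most $\frac1{2\tau}+4\tau^2T$. Take $\tau=\frac12T^{-1/3}$. ∎

## 3 Classes of Linear Queries: The Exact Constant

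**Theorem 3.1.** *For every fixed $k$ and $Q\subseteq[0,1]^k$,*
$$\lim_{T\to\infty}\frac{R_T(Q)}{\ln T}=\kappa(Q).$$

### 3.1 Upper Bound: Localized Least Squares

Subtract the last entry of each query from all its entries, from its answer and from the prediction. Losses and variances are unchanged. Queries now lie in $[-1,1]^k$, and independence becomes linear independence.

Fix $w^0\in\Delta_k$, and let $K=\{w\in\Delta_k:\|w-w^0\|_1\le\varepsilon\}$. The following variant of the Vovk–Azoury–Warmuth forecaster [3, 4] competes with $K$. Write $\|x\|_A^2=x^\top Ax$.

> **Algorithm 3 (Localized Least Squares).** Start with $u_1=w^0$ and $A_0=\mathrm{Id}$. In round $t$:
>
> 1. Set $A_t=A_{t-1}+v_tv_t^\top$, $h_t=v_t^\top A_t^{-1}v_t\in[0,1)$ and $m_t=\langle v_t,u_t\rangle$.
> 2. Predict $p_t=(1-h_t)m_t+h_t(v_t^-+v_t^+)/2$.
> 3. Set $u'_t=u_t+(\sigma_t-m_t)A_t^{-1}v_t$. Let $u_{t+1}$ be its projection onto $K$ in the norm $\|\cdot\|_{A_t}$.

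**Lemma 3.2.** *Against every $w\in K$, Algorithm 3 has regret at most $(\kappa+\varepsilon k)\ln(1+kT)+k^2/4+2$.*

*Proof.* Completing the square gives
$$\|w-u_t\|_{A_{t-1}}^2+(\sigma_t-\langle v_t,w\rangle)^2=\|w-u_t'\|_{A_t}^2+(1-h_t)(\sigma_t-m_t)^2 .$$
Projection does not increase the distance to $w$. Dropping the index $t$, direct expansion also gives
$$(\sigma-p)^2-(1-h)(\sigma-m)^2=h(1-h)\operatorname{var}_v(u)+\tfrac14h^2(v^+-v^-)^2-h(\sigma-v^-)(v^+-\sigma).$$
The subtracted term is nonnegative. Moreover, $\operatorname{var}_v(u_t)\le\operatorname{var}_v(w^0)+\varepsilon$ and $\|w-u_1\|_2^2\le2$. Summing over rounds bounds the regret by
$$2+\sum_th_t\operatorname{var}_{v_t}(w^0)+\varepsilon\sum_th_t+\tfrac14\sum_th_t^2. \tag{3}$$

By Cauchy–Schwarz and the Sherman–Morrison formula,
$$h_t^2\le k\,v_t^\top A_t^{-2}v_t\le k(\operatorname{tr}A_{t-1}^{-1}-\operatorname{tr}A_t^{-1}).$$
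Hence $\sum_th_t^2\le k^2$.

For a set $F$ of rounds, let $A_t^F=\mathrm{Id}+\sum_{s\in F,\,s\le t}v_sv_s^\top\preceq A_t$. For $t\in F$,
$$h_t\le v_t^\top(A_t^F)^{-1}v_t=1-\frac{\det A_{t-1}^F}{\det A_t^F}\le\ln\frac{\det A_t^F}{\det A_{t-1}^F}.$$
Consequently,
$$\sum_{t\in F}h_t\le\dim\operatorname{span}\{v_t:t\in F\}\cdot\ln(1+kT). \tag{4}$$
In particular, $\sum_th_t\le k\ln(1+kT)$.

Choose a basis $B$ of the observed queries greedily, in decreasing order of $\operatorname{var}_v(w^0)$. For each $x\ge0$, the observed queries of variance above $x$ are spanned by the members of $B$ of variance above $x$. Apply (4) to their rounds and integrate over $x$:
$$\sum_th_t\operatorname{var}_{v_t}(w^0)\le\ln(1+kT)\sum_{v\in B}\operatorname{var}_v(w^0)\le\kappa\ln(1+kT).$$
Substituting these bounds in (3) proves the lemma. ∎

*Proof of the upper bound in Theorem 3.1.* The simplex has an $\varepsilon$-net in $\ell_1$ with $N\le(1+2/\varepsilon)^k$ points. Run Algorithm 3 at each point. After undoing the shifts, all predictions lie in $[0,1]$. Combining them with $\mathrm{Agg}([0,1],1/4)$ under the uniform prior adds at most $\frac12\ln N$ to the regret. Taking $\varepsilon=1/\ln T$ gives
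$$R_T(Q)\le\kappa\ln T+\tfrac k2\ln\ln T+O_k(1).\qquad∎$$

### 3.2 Lower Bound: Independent Queries

*Proof of the lower bound in Theorem 3.1.* Fix a nonempty independent set $B$ and a database $w^0$ with positive entries. Define
$$\mu_v(w)=\frac{\langle v,w\rangle-v^-}{v^+-v^-}.$$
By independence, $w\mapsto(\mu_v(w))_{v\in B}$ maps the hyperplane $\sum_iw_i=1$ affinely onto $\mathbb R^B$. For small $\varepsilon$, the image of $\Delta_k$ therefore contains the cube of half-width $\varepsilon$ around $\mu(w^0)$, and this cube lies in $(0,1)^B$. Draw $\mu$ uniformly from the cube, and use a preimage in $\Delta_k$ as comparator.

Ask the queries of $B$ cyclically. On query $v$, with probability $\mu_v$ put all mass on a bin attaining $v^+$. Otherwise put it on a bin attaining $v^-$. The rescaled answer $(\sigma_t-v^-)/(v^+-v^-)$ is then $\mathrm{Bernoulli}(\mu_v)$.

Apply the Information Lemma to the rounds of each $v$ separately, with $n=1$ and $\delta=O(1/T)$. The other answers are independent of these rounds and of $\mu_v$, so they count as private randomness. Let $\nu_v$ be the minimum of $u(1-u)$ on $|u-\mu_v(w^0)|\le\varepsilon$. Computing as in (2), we obtain
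$$\liminf_{T\to\infty}\frac{R_T(Q)}{\ln T}\ge\sum_{v\in B}(v^+-v^-)^2\nu_v .$$
As $\varepsilon\to0$, the right side tends to $\sum_{v\in B}\operatorname{var}_v(w^0)$. Positive databases are dense in $\Delta_k$, so the supremum over $B$ and $w^0$ is $\kappa$. ∎

## 4 Proper Learners

Both lower bounds in this section use the following adversary. Fix a distribution $q$ on finitely many subset queries, and fix offsets $\beta_v$. Draw a database $w$. In each round, independently draw $v_t\sim q$ and
$$\sigma_t\sim\mathrm{Bernoulli}(\mu_{v_t}),\qquad\mu_v=\langle v,w\rangle+\beta_v .$$
We will ensure that $\mu_v\in[0,1]$. Either answer is realized by a database concentrated on one bin.

**Lemma 4.1.** *Suppose that $w$ always maximizes $x\mapsto\sum_vq_v\beta_v\langle v,x\rangle$ over $\Delta_k$. Then a proper learner has expected regret at least $\sum_t\mathbb E(p_t-\mu_{v_t})^2$, where $p_t=\hat\sigma_t+\beta_{v_t}$. Moreover, each $\mu_v$ with $q_v>0$ has an estimator with mean squared error at most $1/(Tq_v)$.*

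*Proof.* Condition on $w$ and $\hat w_t$. Since the learner is proper, $v_t$ still has distribution $q$. The expected excess loss over $w$ in round $t$ is
$$\sum_vq_v\langle v,\hat w_t-w\rangle^2-2\sum_vq_v\beta_v\langle v,\hat w_t-w\rangle .$$
The second sum is nonpositive by assumption. The first is the conditional expectation of $(p_t-\mu_{v_t})^2$.

For the last claim, use the unbiased estimator $(Tq_v)^{-1}\sum_t\sigma_t\mathbb 1[v_t=v]$. ∎

### 4.1 Lower Bound: Point Queries

**Theorem 4.2.** *Let $Q$ contain all point queries. For every integer $2\le n\le k/2$ and every $T\ge1$,*
$$R_T^{\rm prop}(Q)\ge\frac{3n}{16}\ln\frac T{35n^3}.$$

*Proof.* Let $q$ be uniform on the first $2n$ point queries, and set every $\beta_v=1/4$. Draw $Z$ uniformly from $[0,1/n]^n$. Set $w_{2i-1}=Z_i$ and $w_{2i}=1/n-Z_i$ for $i\le n$.

All mass lies on the queried bins, so Lemma 4.1 applies. Every $\mu_v$ lies in $[\frac14,\frac34]$. Apply the Information Lemma with $H(Z)=-n\ln n$, $\delta=2n/T$ and $\nu=3/16$. ∎

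Taking $n=\lfloor k/2\rfloor$ gives the last column of Table 1. For large $T$ and $k\ge T^{1/3}$, taking $n=\lfloor(T/100)^{1/3}\rfloor$ gives proper regret $\Omega(T^{1/3})$ on point queries. Algorithm 2 has regret $O(\log T)$ on the same instances.

### 4.2 Lower Bound: Arbitrary Classes of Subset Queries

**Theorem 4.3.** *For every fixed class $Q$ of subset queries, with rank $r$ and separation rank $\rho$,*
$$\liminf_{T\to\infty}\frac{R_T^{\rm prop}(Q)}{\ln T}\ge\frac1{50}\Bigl(\rho+\frac r\rho\Bigr)\ge\frac{\sqrt r}{25}.$$

*Proof.* Call the left side $\Lambda$. Theorem 3.1 and Observation 1(b) give $\Lambda\ge\rho/4$.

**Step 1: Choosing the queries and bins.** Let $B$ consist of the normal forms of $r$ independent queries. Consider the polytope
$$D=\Bigl\{c\in\mathbb R_{\ge0}^B:\ \sum_{v\in B}c_vv_a\le1\text{ for every bin }a\Bigr\}\subseteq[0,1]^B .$$
It contains $\mathbf 1/(2\rho)$ by Observation 1(a). A vertex $c$ maximizing $\sum_vc_v$ therefore has support $S$ of size $m\ge r/(2\rho)$. We will show that
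$$\Lambda\ge\tfrac4{25}(m-4\rho). \tag{5}$$
We may assume $n:=m-4\rho\ge1$.

Restrict $c$ to $S$. Since $c$ is a vertex, there is a set $J$ of $m$ bins with tight constraints such that $V=(v_a)_{v\in S,a\in J}$ is nonsingular. Thus $c^\top V=\mathbf 1^\top$, and every database supported on $J$ maximizes $\sum_vc_v\langle v,\cdot\rangle$ over $\Delta_k$. No row of $V$ consists only of ones, since uniqueness would then force $c$ to be a unit vector.

**Step 2: The adversary.** Let $w^0$ be uniform on $J$, and put $s_v=\langle v,w^0\rangle<1$ for $v\in S$. Set $\beta_v=(1-s_v)/2$, and choose $q_v$ proportional to $c_v/\beta_v$. Every database supported on $J$ now satisfies the hypothesis of Lemma 4.1.

By Observation 1(a), fewer than $4\rho$ queries in $S$ have $s_v>1/2$. Choose $n+1$ of the others. Define $x\in\mathbb R^S$ by placing $Z\sim\mathrm{Uniform}([-\varepsilon,\varepsilon]^n)$ on the first $n$ chosen coordinates. Set the last chosen coordinate so that $c^\top x=0$, and set all remaining coordinates to zero.

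Let $w=w^0+V^{-1}x$, supported on $J$. Its entries sum to $1$, because $\mathbf 1^\top V^{-1}x=c^\top x=0$. They are nonnegative if $\varepsilon$ is small enough.

**Step 3: The regret.** We have $\mu_v=(1+s_v)/2+x_v$. For small $\varepsilon$, this lies in $[\frac15,\frac45]$ for the chosen queries. For the rest it is a constant in $[0,1]$. Lemma 4.1 and the Information Lemma, with $\nu=4/25$ and $\delta=O(1/T)$, prove (5). Finally,
$$\rho+\frac r\rho\le\rho+2m\le9\rho+\tfrac{25}2\Lambda\le50\Lambda,$$
and $\rho+r/\rho\ge2\sqrt r$. ∎

## 5 Related Work

**Learning-Based Selectivity Estimation.** Hu et al. [16] study learnability from independent training queries. The closest work is [1], which introduced the model and the question studied here. Their two-bin lower bound draws a Bernoulli parameter once and then generates independent answers. Our lower bounds build on that construction.

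**Online Linear Regression.** For unrestricted $d$-dimensional regression, regret of order $d\log T$ and its sharp constant are known [3, 4, 5]. Coordinate vectors already give the lower bound there, but the comparator may give constant weight to every coordinate, which the simplex forbids. Gerchinovitz and Yu [6] treat $\ell_1$-bounded comparators with worst-case bounded features. Order $k\log T$ for unrestricted linear queries is thus expected. Our contribution is the characterization for each prescribed class, including the classes whose regret is far below their dimension.

**Online Nonparametric Regression.** Prefix queries correspond to online isotonic regression, for which Kotłowski, Koolen and Malek [7] proved an $\Omega(T^{1/3})$ lower bound. Corollary 2.6 extends this bound to every family of unbounded separation rank. Rakhlin and Sridharan [8] bound regret through sequential entropy. For point queries on large domains, the entropy at scale $\varepsilon$ is $\Omega(1/\varepsilon)$, so those upper bounds are polynomial in $T$. Theorem 2.1 does better by using the fact that most selectivities of the comparator lie near an endpoint of the answer range.

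**Improper Learning.** Improper prediction is known to help in logistic regression [15] and in constrained least squares [14]. Theorems 2.1 and 4.2 give a logarithmic-versus-polynomial separation for bounded squared loss on the simplex, using only coordinate vectors.

**Sources of the Techniques.** Our layers follow the threshold representation of proper scoring rules [10]. Experts that guess the rounds in which to update come from agnostic online learning [11]. Exchanging basis vectors to increase a determinant comes from barycentric spanners [12].

## 6 Conclusions and Future Work

On dynamic databases under squared loss, the optimal asymptotic coefficient of $\ln T$ is $\kappa(Q)$. For subset queries, separation rank determines the regret up to absolute constants once $T\ge(4\rho)^4$. At these horizons, the lower bound of [1] is tight for point queries, and its upper bound is tight for range and subset queries.

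Three questions remain:

1. Can the bound of Theorem 2.1 be attained in polynomial time for every class?
2. What determines the regret at horizons below $\rho^3$?
3. What is the exact coefficient for proper learners, and can it be as small as order $\sqrt r$ for large $r$?
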